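# Phase Retrieval for Sparse Periodic Signals: Sharp Uniqueness Conditions in the Presence of Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line, a sparse signal whose autocorrelation has no collisions is determined by its Fourier magnitude, apart from one family with six points. The statement is false for crystals, and it says nothing once a collision occurs. This leaves the question: *"What guarantees uniqueness for a periodic sparse signal, and how many collisions can be tolerated?"*

We give three deterministic conditions that hold on every abelian group. Consider a signal with $N$ deltas, $N$ large, and $K\le N^{3/2}/100$ collisions. It is the only solution with at most $N$ deltas if its support has at most $7N^3$ solutions of $x_1+x_2+x_3=x_4+x_5+x_6$, whatever the coefficients. The same holds if it has at least $C\sqrt{N+K}$ degrees of freedom. It also holds if the signal has two kinds of atoms and the rarer kind forms a collision-free set of size $3\le m\le c\sqrt N$, with $K\le cmN$.

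The thresholds $N^{3/2}$, $N^3$, $\sqrt{N+K}$ and $\sqrt N$ are optimal up to constants, and the number $3$ is exact. The main extremal examples are continuous families of collision-free crystals built from the lines of a finite projective space.

## I. Introduction

A diffraction experiment records the magnitude of a Fourier transform, or equivalently an autocorrelation function (ACF). Phase retrieval (PR) asks for the signal behind these data. When the signal is a sum of $N$ deltas, the ACF has a peak at each difference of two locations. A *collision* occurs when two of these peaks overlap.

Ranieri, Chebira, Lu and Vetterli [1] identified the absence of collisions as a uniqueness condition on $\mathbb R^D$. Two cases remain outside their theory. The first is their leading application, X-ray crystallography, where differences are known only modulo a lattice. The second is any signal that has a collision.

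The first case goes back to Patterson [2]. He found distinct crystals with the same ACF and suggested that a second kind of atom would often remove such ambiguities.

This paper treats both cases with one argument. We show that, with up to order $N^{3/2}$ collisions, two solutions that share most of their deltas must coincide. We then give three conditions that force such an overlap, and we construct ambiguous signals at the boundary of each. For collision-free crystals, this makes Patterson's suggestion precise. A second kind of atom guarantees uniqueness when there are between three and order $\sqrt N$ such atoms, and the guarantee fails at both ends.

## II. Problem Statement and Applications

We use the following conventions:

- $G$ is an abelian group, for example $\mathbb R^D$, $\mathbb Z_n$, or the torus $\mathbb T^D=\mathbb R^D/\mathbb Z^D$;
- $1_S$ is the indicator of a set $S$, and $r_S(d)$ is the number of pairs $(x,x')\in S^2$ with $x-x'=d$;
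- elements of $G$ are *independent* if they satisfy no nontrivial integer relation;
- all constants are absolute, and in particular do not depend on $G$.

### A. PR for sparse signals

A signal is a function $f:G\to\mathbb C$ with finite support $A$, where $|A|=N$. Its ACF is
$$a_f(d)=\sum_{x-x'=d}f(x)\overline{f(x')}.$$
The ACF does not change if $f$ is replaced by $\theta f(x+t)$ or $\theta\overline{f(t-x)}$ with $|\theta|=1$. We call these signals *equivalent* to $f$.

**Problem 1 (Sparse PR).** Given $a_f$, find all signals $g$ with at most $N$ deltas such that $a_g=a_f$.

The solution is *unique* if every such $g$ is equivalent to $f$. Otherwise $f$ is *ambiguous*. Nothing else is assumed about the locations, coefficients or collisions of $g$.

### B. Applications

*1) X-ray crystallography.* Here $G=\mathbb T^D$, the deltas are atoms, and atoms of the same kind share a coefficient. The measured intensities are $I=|\hat f|^2$. For a typical crystal without a center of symmetry, their averages follow Wilson's statistics [3]:
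$$\langle I^2\rangle\approx2\langle I\rangle^2,\qquad \langle I^3\rangle\approx6\langle I\rangle^3 .$$
For equal point atoms, Theorem 1 turns these two moments into a certificate of uniqueness.

*2) Speckle imaging and channel estimation.* Here $G$ is $\mathbb R^D$ or $\mathbb Z^D$, and the deltas are stars or propagation paths. Collisions arise when the locations lie on a grid or contain repeated patterns.

## III. Literature Review

### A. Aperiodic PR

Piccard [4] asserted that a collision-free set of reals is determined by its differences. Bloom [5] found a six-point counterexample, and Bekir and Golomb [6] showed that all counterexamples lie in one six-point family. Ranieri et al. [1] carried this over to PR. The six-point exception persists for $D\ge2$, contrary to [1, Theorem 4], because the two parameters of the family may be independent vectors.

Collisions are allowed in [7], for generic coefficients or random supports. Our conditions concern individual signals, and our proofs do not use [6].

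### B. Periodic PR

On a circle, the absence of collisions is not sufficient. Singer's difference sets [8] give counterexamples of unbounded size. Ambiguous sets of four and five points are classified in [9] and [10], and the latter list contains collision-free families.

Bendory and Edidin [11] formulated uniqueness conjectures for generic coefficients. With Gonzalez [12], they reduced PR over a generic finite alphabet to a combinatorial problem, which they solved when each nonzero letter occurs once.

Ghosh and Rigollet [13] obtained local uniqueness for collision-free signals. Zhang and Zhang [14] allow collisions and prove stability among signals inside a prescribed support. In Problem 1 the support is unknown and the comparison is global.

### C. Sources of the methods

Overlaying shifted copies of a structure is the idea behind the superposition methods of crystallography [15]. Matching small subconfigurations is standard for generic point sets [16]. Recovering coefficients from non-colliding peaks appears in [7], [14].

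Our constructions use the classical orbits of lines under a Singer cycle, the duality of subspace distances [17], and the symmetry that makes Salié sums vanish [18]. The third construction enlarges a four-point family from [2]; see also [19].

## IV. Uniqueness of the Sparse PR Problem

**Definition 1 (Collisions).** The number of collisions of $f$, or of its support $A$, is
$$K=\sum_{d\ne0}r_A(d)\,(r_A(d)-1).$$

### A. Uniqueness condition: the support

Let $E$ be the number of solutions in $A^6$ of
$$x_1+x_2+x_3=x_4+x_5+x_6 .$$
Permutations alone give $(6-o(1))N^3$ solutions.

**Theorem 1.** *There is a constant $N_0$ such that, if*
$$N\ge N_0,\qquad K\le N^{3/2}/100,\qquad E\le7N^3,$$
*then the PR problem has a unique solution for every choice of nonzero coefficients on $A$.*

Appendix B contains the proof. For $f=1_A$, the averages over all frequencies are
$$\langle I\rangle=N,\qquad \langle I^2\rangle=2N^2-N+K,\qquad \langle I^3\rangle=E .$$
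In that case the hypotheses can be read from the intensities.

### B. Uniqueness condition: a second kind of atom

A few distinguished coefficients can replace the hypothesis on $E$.

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $H\subset A$ have $m$ elements and no collisions of its own, with*
$$3\le m\le c\sqrt N,\qquad K\le c\,mN .$$
*Suppose that $0<\alpha\le|f|\le\beta$ on $A\setminus H$, and that $|f(x)|\notin[\alpha^4/\beta^3,\ \beta^4/\alpha^3]$ for every $x\in H$. Then the PR problem has a unique solution.*

Appendix C contains the proof. With two kinds of atoms we can take $\alpha=\beta$, so any difference between the two moduli suffices.

### C. Uniqueness condition: degrees of freedom

The exceptional supports in [1] form a two-dimensional manifold. We now ask how large the exceptional families can be in general.

**Definition 2 (Degrees of freedom).** The number $R$ is the sum of two ranks: that of the group generated by $A-A$, and that of the multiplicative group generated by the ratios $|f(x)/f(x')|$, $x,x'\in A$.

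Thus $R$ counts the independent relative locations and the independent relative moduli.

**Theorem 3.** *There is a constant $C$ such that, if $K\le N^{3/2}/100$ and $R\ge C\sqrt{N+K}$, then the PR problem has a unique solution.*

Appendix D contains the proof. For example, take any support with $K\le N^{3/2}/100$ and divide it in any way among at least $1+C\sqrt{N+K}$ kinds of atoms. Then almost every choice of their coefficients gives uniqueness.

### D. Optimality of the conditions

**Theorem 4.** *The following ambiguous signals exist.*

1. *For each prime power $q\ge3$, there is a collision-free support in $\mathbb T$ made of $q$ blocks of $q+1$ points, such that every signal with this support that is constant on each block is ambiguous. Almost every choice of translations of the blocks preserves these properties, and generically $R=2(q-1)$. Two suitable blocks alone carry an ambiguous signal with $E\le(33/4+o(1))N^3$.*

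2. *For each prime $p\equiv1\pmod 4$ and each $n\ge1$, there is an ambiguous signal on $\mathbb T^2$ with $N=p+1+2n$ and $K=4n(n-1)$. It has $p+1$ coefficients equal to $1$, and $n$ pairs of deltas with an arbitrary positive coefficient for each pair. Generically $R=2n$.*

3. *For each integer $k\ge3$, there is an ambiguous signal on $\mathbb T$ with unit coefficients and*
$$N=2k^2+k,\qquad K\le2N^{3/2},\qquad E=(6+o(1))N^3,\qquad R\ge N/3 .$$

Appendix E contains the proof.

In Theorem 1, part 3 shows that $1/100$ cannot be replaced by $2$. Part 1 shows that the best constant in the bound on $E$ lies between $7$ and $8.25$.

Theorem 2 fails for $m=2$, by part 2 with $n=1$. It also fails for $m=q+1<\sqrt N+1$, by part 1. Both examples have $K=0$. Part 2 with $n=2$ shows that the hypothesis on the collisions of $H$ cannot be dropped.

For Theorem 3 we obtain a phase transition.

**Corollary 1.** *Let $D\ge2$. Let $R_{\max}(N,K)$ be the largest $R$ among ambiguous signals on $\mathbb T^D$ with between $N/2$ and $N$ deltas and at most $K$ collisions. For large $N$,*
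$$R_{\max}(N,K)=\begin{cases}\Theta\big(\sqrt{N+K}\big),& K\le N^{3/2}/300,\\[2pt] \Theta(N),& K\ge 2N^{3/2}.\end{cases}$$

*Proof.* The upper bounds follow from Theorem 3 and from $R\le2N$. For the first lower bound, use part 1, and part 2 with $n=\max(1,\lfloor\sqrt K/2\rfloor)$. Suitable primes exist by the prime number theorem for arithmetic progressions. For the second, use part 3. ∎

## V. Conclusions

Collisions govern uniqueness for crystals too, once one further condition is imposed. Their critical number has order $N^{3/2}$. At that scale, the largest ambiguous families jump from order $N^{3/4}$ to order $N$ degrees of freedom. Without collisions, the critical scale is $\sqrt N$, both for the number of kinds of atoms and for the size of a minority kind.

Our extremal examples are periodic, so better thresholds may hold on $\mathbb R^D$, as they do for $K=0$ by [6]. The best constants remain open, as does the best bound on $K$ in Theorem 2.

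## Appendix

In Appendices A–D, $g$ has support $B$ with $|B|\le N$, and $a_g=a_f$. We assume that $K\le N^{3/2}/100$ and that $N$ exceeds a large constant. These assumptions follow from the hypotheses of Theorems 2 and 3 when $c$ is small and $C$ is large.

### A. Solutions with a large overlap coincide

A *motion* is a translation $x\mapsto x+t$ or a reflection $x\mapsto t-x$, regarded as an element of $G\rtimes\{\pm1\}$. Exactly two motions send a given point to another given point. Put
$$\nu(\pi)=|\{x\in A:\pi x\in A\}|,\qquad\lambda(\rho)=|\{x\in A:\rho x\in B\}| .$$

A difference $d\ne0$ is *good* if $r_A(d)=r_B(d)=1$. A pair of distinct points of $A$, or of $B$, is *good* if its difference is good, and *bad* otherwise. Each good pair has a *partner*, namely the pair in the other set with the same difference.

**Lemma 1.**

1. *The sum of $\nu(\nu-1)$ over nontrivial translations equals $K$. The sum of $\nu(\nu-2)_+$ over reflections is at most $K$. Hence*
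$$\sum_{\pi\ne\mathrm{id},\ \nu(\pi)\ge3}\nu(\pi)^2\le5K.\tag{1}$$
2. *Each of $A$ and $B$ has at most $2K$ bad ordered pairs, and $|B|\ge N-K/N$.*
3. *Exactly two motions map a good pair of $A$ into $B$. At most one motion maps three pairwise good points into $B$.*
4. *If two distinct motions both map the same $n$ points of $A$ into $B$, these points form at least $n(n-2)$ bad ordered pairs.*

*Proof.* 1) The claim for translations is the definition of $K$. Let $\pi$ be a reflection, and let $x,x'$ be counted by $\nu(\pi)$, with $x'\notin\{x,\pi x\}$. Then $x-x'=\pi x'-\pi x$ is a collision, and this collision determines $\pi$. For (1), note that $\nu\ge3$ gives $\nu^2\le\frac32\nu(\nu-1)$ and $\nu^2\le3\nu(\nu-2)$.

2) At least $N(N-1)-K$ differences have $r_A(d)=1$. Each has $a_g(d)=a_f(d)\ne0$, so it occurs in $B$. This gives the bound on $|B|$. Since $B$ has at most $N(N-1)$ ordered pairs, at most $K$ of these differences occur in $B$ more than once. So at least $N(N-1)-2K$ differences are good.

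3) and 4) Let $(y,y')$ be the partner of $(x,x')$. The two motions are the translation $(x,x')\mapsto(y,y')$ and the reflection $(x,x')\mapsto(y',y)$. Calling them $\rho,\sigma$ in either order, we have $\sigma x'=\rho x$. So $\rho$, $\sigma$ and $x$ determine $x'$, which proves the remaining claims. ∎

**Proposition 1.** *If $\lambda(\rho)>0.78N$ for some motion $\rho$, then $g$ is equivalent to $f$.*

*Proof.* Replace $g$ by an equivalent signal so that $\rho=\mathrm{id}$.

*Step 1: the supports almost agree.* Put $J=A\cap B$, $P=A\setminus B$, $Q=B\setminus A$ and $p=|P|$. Then $|Q|\le p<0.22N$.

At least $(N-p)p-K$ pairs $(x,a)\in J\times P$ are good. The partner of such a pair cannot lie inside $J$, since it would be a second representation of $x-a$ in $A$. At most $p^2/2$ of the pairs have a partner inside $Q$. For each remaining pair, some motion $\pi\neq \mathrm{id}$ sends $x$ into $J$ and $a$ into $Q$. With $\mu(\pi)=|\pi P\cap Q|$, this gives
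$$(N-p)p-K-\frac{p^2}2\le\sum_{\pi\ne \mathrm{id}}\nu(\pi)\mu(\pi)\le3p^2+\sqrt{2K}\,\|\mu\|_2 .$$
For the last inequality, write $\nu\le1+(\nu-1)_+$ for translations and $\nu\le2+(\nu-2)_+$ for reflections. The sum of $\mu$ over each type is at most $p^2$. The excess terms are bounded by Lemma 1.1 and Cauchy–Schwarz.

We have $\|r_A\|_2^2\le2N^2+K$ and, by Lemma 1.2, $\|r_B\|_2^2\le2N^2+2NK$. Therefore
$$\|\mu\|_2^2=2\sum_dr_P(d)r_Q(d)\le2\|r_A\|_2\|r_B\|_2=O(N^{9/4}).$$
It follows that $p(N-4.5p)\le O(N^{15/8})$. Since $N-4.5p>0.01N$, we get $p=o(N)$.

*Step 2: the coefficients almost agree.* Discard from $J$ the $O(K/N)$ points that form a bad pair with more than $N/10$ points of $A$. A good pair inside $J$ is its own partner, so $\theta=g/f$ satisfies $\theta(x)\overline{\theta(x')}=1$ on it. Any two remaining points form good pairs with a common third one. Hence $\theta$ is a unimodular constant on the remaining points, and we normalize it to $1$.

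Thus $W=f-g$ has a support $Z$ of size $o(N)$.

*Step 3: $Z$ is empty.* Redefine $P=Z\cap A$ and $p=|P|$. Since $|B\setminus A|\le|A\setminus B|\le p$, we have $|Z|\le2p$. Suppose that $p\ge1$.

The equality of the ACFs reads
$$\sum_{x-a=d}f(x)\overline{W(a)}+\sum_{a'-y=d}W(a')\overline{g(y)}=0\qquad(d\in G).$$
Each pair $(x,a)\in(A\setminus Z)\times P$ contributes a nonzero term, so a second nonzero term has the same $d$. A second term in the first sum gives a nontrivial translation $\pi$, and one in the second sum gives a reflection $\pi$. In both cases $\pi a\in Z$ and $\pi x\in A\cup B\subset A\cup Z$.

If $\pi x\in Z$, then $x-a\in Z-Z$. By Cauchy–Schwarz, the number of such pairs is at most
$$\sum_{0\ne d\in Z-Z}r_A(d)\le|Z|^2+|Z|\sqrt K=o(pN).$$
Consequently
$$\sum_{\pi\ne\mathrm{id}}\nu(\pi)\,|\pi P\cap Z|\ge0.9\,pN .$$

Let $U$ be the set of $\pi\ne\mathrm{id}$ with $\nu(\pi)\ge N/(10p)$. This threshold exceeds $3$, so (1) gives
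$$\sum_U\nu^2\le5K,\qquad\sum_U\nu\le 50pK/N .$$
Since $\sum_\pi|\pi P\cap Z|=2p|Z|\le4p^2$, the motions outside $U$ contribute at most $0.4\,pN$. Hence the function $h=\sum_{\pi\in U}\nu(\pi)1_{\pi P}$ has sum at least $pN/2$ on $Z$. By Cauchy–Schwarz,
$$\frac{pN^2}8\le\|h\|_2^2=\sum_{\pi,\sigma\in U}\nu(\pi)\nu(\sigma)\,|\pi P\cap\sigma P| .$$

We split this sum into three parts, using $|\pi P\cap\sigma P|\le\nu(\sigma^{-1}\pi)$.

- The terms with $\pi=\sigma$ give at most $5Kp$.
- The terms with $\nu(\sigma^{-1}\pi)\le2$ give at most $2(50pK/N)^2$.
- In the remaining terms, fix $\pi$. Cauchy–Schwarz and (1) bound $\sum_\sigma\nu(\sigma)\nu(\sigma^{-1}\pi)$ by $5K$. So these terms give at most $250pK^2/N$.

Dividing by $p$, we obtain
$$\frac{N^2}8\le5K+(250+o(1))\frac{K^2}N\le(0.025+o(1))N^2,$$
a contradiction. So $f=g$. ∎

### B. Proof of Theorem 1

Suppose that $g$ is not equivalent to $f$. We have
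$$E=\sum_{d_1+d_2+d_3=0}r_A(d_1)\,r_A(d_2)\,r_A(d_3).$$
The terms with some $d_i=0$ contribute at least $4N^3-3N^2$. Each zero-sum triple of good differences contributes $1$.

Call an ordered triple of points *good* if its three pairs are good. Each of $A$ and $B$ has $(1-o(1))N^3$ good triples. A good triple $(x,x',x'')$ produces the two zero-sum triples
$$\pm(x-x',\ x'-x'',\ x''-x).$$
Good differences have unique representations, so all zero-sum triples produced by $A$ are distinct. The same holds for $B$. If one is produced by both sets, a motion maps the underlying triple of $A$ into $B$. Therefore
$$E\ge8N^3-2S-o(N^3),$$
where $S$ is the number of good triples of $A$ that some motion maps into $B$.

Call $\rho$ *large* if $\lambda(\rho)\ge N^{0.95}$. By Lemma 1.3, the other motions contribute at most $2N^{2.95}$ to $S$.

By Lemma 1.4, the sets $A\cap\rho^{-1}B$ for two distinct motions share at most $2+\sqrt{2K}\le N^{3/4}$ points. So any $\ell$ distinct motions satisfy $\sum\lambda\le N+\ell^2N^{3/4}$. This rules out $\lceil2N^{0.05}\rceil$ large motions. It then shows that $\sum\lambda\le(1+o(1))N$ over all large motions.

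By Proposition 1, every $\lambda(\rho)$ is at most $0.78N$. Convexity now gives
$$S\le(0.78^3+0.22^3+o(1))N^3<0.49N^3 .$$
Hence $E\ge(7.02-o(1))N^3$, contrary to the hypothesis. ∎

### C. Proof of Theorem 2

We begin with a lemma that also serves for Theorem 3. Fix a sign $\pm$. A *label* is a function $w:A\to\mathbb R$ for which some $w':B\to\mathbb R$ satisfies
$$w(x)\pm w(x')=w'(y)\pm w'(y')$$
whenever $(x,x')$ and $(y,y')$ are partners. The labels of a given sign form a vector space that contains the constants.

There are two sources of labels. Every additive map $G\to\mathbb R$ gives one with sign $-$. Partners satisfy $|f(x)f(x')|=|g(y)g(y')|$, so $\psi(\log|f|)$ is a label with sign $+$ for every additive $\psi:\mathbb R\to\mathbb R$. These maps need not be continuous.

Let $B_0$ be the set of points of $B$ that form a bad pair with at most $N/100$ others. Then $|B\setminus B_0|\le200K/N$. Call a pair of $A$ *clean* if it is good and its partner lies in $B_0$. All but $O(K)$ pairs of $A$ are clean.

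**Lemma 2.** *Let $w$ be a label with $|w|\le\tau$ outside a set $H\subset A$, where $|H|\le N/100$. There is a set $H'\subset B_0$ with $|H'|\le20|H|$ such that the following holds for every clean pair $(a,x)$ with $|w(a)|>7\tau$ and $x\notin H$.*

1. *The partner of $(a,x)$ meets $H'$.*
2. *If it meets $H'$ in exactly one point $e$, then every good pair $(e,z)$ with $z\in B_0\setminus H'$ has a partner that meets $H$.*

*Proof.* Call two points of $B$ *neighbors* if they form a good pair whose partner avoids $H$. Neighbors satisfy $|w'(y)\pm w'(y')|\le2\tau$.

At most $2|H|N$ good ordered pairs of $B$ are not pairs of neighbors. Let $H'$ consist of the points of $B_0$ that come first in more than $N/10$ of them. Then $|H'|\le20|H|$.

The set $B_1=B_0\setminus H'$ has at least $(0.8-o(1))N$ points, and each has at most $0.11N+1$ non-neighbors in $B$. So any two points of $B_1$, equal or not, have a common neighbor in $B_1$.

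Suppose that $e\in B$ has a neighbor in $B_1$. Then $e$ is joined to each $y\in B_1$ by a walk of three steps between neighbors, so
$$|w'(e)\pm w'(y)|\le6\tau .$$
On the other hand, $|w(a)\pm w(x)|>6\tau$. So the partner of $(a,x)$ cannot lie inside $B_1$, and the point $e$ in part 2 has no neighbor in $B_1$. ∎

*Proof of Theorem 2.* Apply Lemma 2 with
$$w=\log|f|-\tfrac12\log(\alpha\beta),\qquad\tau=\tfrac12\log(\beta/\alpha).$$
The hypothesis says that $|w|>7\tau$ on $H$.

Of the $m(N-m)$ pairs in $H\times(A\setminus H)$, only $O(K)$ are not clean, and only $O(m^2)$ have a partner inside $H'$. So at least $(1-O(c))mN$ of them yield a point $e$ as in Lemma 2.2. Each $e$ accounts for at most $N$ pairs. For small $c$, we can therefore choose a set $M$ of such points with $3m/4<|M|\le m$. In particular $|M|\ge3$.

For $e\in M$, let $Y_e$ be the set of $z\in B_0\setminus H'$ such that $(e,z)$ is good. Then $|Y_e|\ge0.98N$. Let $\mathcal M_e$ be the set of the $2m$ motions that send $e$ into $H$. By Lemma 2.2, for each $z\in Y_e$ we can choose $\rho_{e,z}\in\mathcal M_e$ with $\rho_{e,z}z\in A$.

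Since $H$ has no collisions, the argument of Lemma 1.3 shows that two of the sets $\mathcal M_e$ share at most two motions, and three share at most one. So $\mu(\sigma)=|\{e\in M:\sigma\in\mathcal M_e\}|$ satisfies
$$\sum\mu\le2m^2,\qquad\sum\mu^2\le4m^2 .$$

Let $X$ count the triples $(e,e',z)$ with $z\in Y_e\cap Y_{e'}$ and $\rho_{e,z}\ne\rho_{e',z}$. For $\rho\in\mathcal M_e$ and $\sigma\ne\rho$, put
$$n(e,\rho,\sigma)=|\{z\in Y_e:\rho_{e,z}=\rho,\ \sigma z\in A\}|\le\nu(\sigma\rho^{-1}).$$
Then $X\le\sum\mu(\sigma)\,n(e,\rho,\sigma)$. There are at most $2m^2$ pairs $(e,\rho)$, so the terms with $\nu(\sigma\rho^{-1})\le2$ contribute at most $8m^4$.

Each $x\in A$ equals $\rho_{e,z}z$ for at most $m$ pairs $(e,z)$. Indeed, $x$ and the point $\rho_{e,z}e\in H$ determine the partner $\{e,z\}$, and $e$ is its element in $H'$. Summing over the remaining terms and using (1), we find
$$\sum n^2\le\sum n\,\nu(\sigma\rho^{-1})\le m\sum_{x\in A}\ \sum_{\substack{\pi\ne\mathrm{id},\ \nu(\pi)\ge3\\ \pi x\in A}}\nu(\pi)\le5mK .$$
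By Cauchy–Schwarz,
$$X\le8m^4+\sqrt{40m^5K}=O(c)\,m^2N .$$

By averaging, there are distinct $e,e',e''\in M$ such that $\rho_{e,z}=\rho_{e',z}=\rho_{e'',z}$ for all but $O(c)N$ points $z$ of $Y_e\cap Y_{e'}\cap Y_{e''}$. This intersection has at least $0.94N$ points. The common motion lies in $\mathcal M_e\cap\mathcal M_{e'}\cap\mathcal M_{e''}$, so it does not depend on $z$. For small $c$, Proposition 1 applies to its inverse. ∎

### D. Proof of Theorem 3

An additive map into $\mathbb R$ can take arbitrary values on independent elements. So the dimensions of the two spaces of labels add up to at least $R$. Let $V\subset\mathbb R^A$ be one with dimension $s\ge R/2$, and let $\Pi$ be the orthogonal projection onto $V$.

The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $s$. So at least $s/2$ points $a$ have $\Pi_{aa}\ge s/(2N)$. For each of them, the label $w_a=\Pi 1_{\{a\}}/\Pi_{aa}$ satisfies
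$$w_a(a)=1,\qquad\|w_a\|_2^2=1/\Pi_{aa}\le2N/s .$$
Hence $H_a=\{x:|w_a(x)|>1/8\}$ has at most $128N/s$ points. Lemma 2 with $\tau=1/8$ provides a set $H'_a$ of size $O(N/s)$.

Only $O(K/N)=O(\sqrt N)$ points of $A$ lie in more than $N/100$ pairs that are not clean. For large $C$, discarding them leaves at least $s/4$ of the points $a$. Fewer than a third of the pairs among these are bad. We can therefore choose three of them, $a_1,a_2,a_3$, that are pairwise good.

For at least $0.96N$ points $x\in A$, all three pairs $(a_i,x)$ are clean and $x$ lies in no $H_{a_i}$. For these $x$, Lemma 2.1 gives motions $\rho_{i,x}$ with
$$\rho_{i,x}a_i\in H'_{a_i},\qquad\rho_{i,x}x\in B .$$
For each $i$, at most $k=O(N/s)$ different motions occur.

Fix $i\in\{2,3\}$, and group the points with $\rho_{1,x}\ne\rho_{i,x}$ according to this pair of motions. There are at most $k^2$ groups. By Lemma 1.2 and Lemma 1.4, their sizes $n$ satisfy $\sum(n-2)_+^2\le2K$. Their total size is therefore at most
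$$2k^2+k\sqrt{2K}=O(N/C).$$

For large $C$, more than $0.78N$ points thus have $\rho_{1,x}=\rho_{2,x}=\rho_{3,x}$. This motion maps $a_1,a_2,a_3$ into $B$, so by Lemma 1.3 it does not depend on $x$. Proposition 1 completes the proof. ∎

### E. Proof of Theorem 4

**1) Lines in projective space.** The cyclic group $\Gamma=\mathbb F_{q^4}^\times/\mathbb F_q^\times$ has order $(q+1)(q^2+1)$. A *line* is a two-dimensional $\mathbb F_q$-subspace of $\mathbb F_{q^4}$, viewed as a set of $q+1$ points of $\Gamma$. There are $(q^2+1)(q^2+q+1)$ lines.

A line fixed by some $\gamma\ne1$ is a vector space over $\mathbb F_q(\gamma)$, so it is one of the $q^2+1$ multiples of $\mathbb F_{q^2}$. The other lines form $q$ free orbits. Choose representatives $L_1,\dots,L_q$.

Suppose that $x/x'=y/y'\ne1$ with $x,x'\in L_i$ and $y,y'\in L_j$. Then $L_i$ and $(x/y)L_j$ share two points, so they are equal. This forces $i=j$ and $x=y$. Thus all ratios of distinct points within the lines $L_i$ are different.

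*The second solution.* Let $L^\perp$ be the orthogonal complement of $L$ for the form $\mathrm{Tr}(xy)$, and put $\tilde L=\{x^{-1}:x\in L^\perp\}$. For lines $L,M$ and $\gamma\in\Gamma$, counting projective points gives
$$|\tilde L\cap\gamma\tilde M|=|L^\perp\cap\gamma^{-1}M^\perp|=|(L+\gamma M)^\perp|=|L\cap\gamma M|.\tag{2}$$
The last equality holds because $\dim(L+\gamma M)=4-\dim(L\cap\gamma M)$.

Identify $\Gamma$ with a subgroup of $\mathbb T$. Take independent $t_1,\dots,t_q\in\mathbb T$, as almost all choices are, and any nonzero $c_1,\dots,c_q$. Put
$$f=\sum_ic_i1_{t_i+L_i},\qquad g=\sum_ic_i1_{t_i+\tilde L_i}.$$
By (2), the multisets $L_i-L_j$ and $\tilde L_i-\tilde L_j$ agree for all $i,j$. Hence $a_f=a_g$.

A difference between two different blocks determines those blocks. If it occurred twice, the two lines would share a nontrivial ratio. So $K=0$. For generic $c_i$ we have $R=2(q-1)$.

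*Inequivalence.* A motion between the two supports permutes the cosets $t_i+\Gamma$. By independence, a reflection can do this only if there are at most two blocks.

A translation must fix every coset, which would make $\tilde L_i$ a line. But $L_i^\perp$ also has a free orbit, so it is a multiple of $\langle1,\theta\rangle$ with $\theta$ of degree four. The elements $1$, $1/\theta$ and $1/(\theta+1)$ are then linearly independent, so $\tilde L_i$ is not a line. Thus $f$ is ambiguous.

If we keep only two blocks, a reflection would have to exchange them. Coefficients of different moduli exclude this.

*The value of $E$.* For a character $\chi$ of $\Gamma$, put $u_i=|\sum_{x\in L_i}\chi(x)|^2$, and write $\langle\cdot\rangle$ for the mean over $\chi$. For two blocks $i\ne j$,
$$E=\langle u_i^3+9u_i^2u_j+9u_iu_j^2+u_j^3\rangle .$$
Each $L_i$ is a multiple of a line $\langle1,\theta\rangle$ with $\theta$ of degree four. Unique factorization of polynomials of degree at most three then gives
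$$\langle u_i^2\rangle\le2(q+1)^2,\qquad \langle u_i^3\rangle\le6(q+1)^3 .$$

The $q^2(q+1)$ ratios within the lines avoid the subgroup $\mathbb F_{q^2}^\times/\mathbb F_q^\times$, so they fill its complement. Hence $\sum_ju_j\le q(q+1)$ for $\chi\ne1$. The average of $\langle u_i^2u_j\rangle$ over $j\ne i$ is thus at most
$$\frac{(q+1)^6}{|\Gamma|}+2(q+1)^2\,\frac{q(q+1)}{q-1}=(3+o(1))q^3 .$$
So some pair of blocks has $E\le(66+o(1))q^3=(33/4+o(1))N^3$, where $N=2(q+1)$.

**2) Two conics.** Let $U$ be the group of elements of norm $1$ in $\mathbb F_{p^2}$. Let $\chi$ be its quadratic character and $P$ its subgroup of squares. Since $|U|=p+1\equiv2\pmod4$, the set $U$ is the disjoint union of $P$ and $-P$. Choose $\omega$ whose norm is a non-residue modulo $p$, and put $Q=\omega P$. We claim that
$$(1_P-1_{-P})*(1_Q-1_{-Q})=0.\tag{3}$$

The value of the left side at $z$ is $\sum\chi(u)\chi(v)$, taken over $u,v\in U$ with $u+\omega v=z$. For $z=0$ the sum is empty. For $z\ne0$, write $\bar z=z^p$ and $\zeta=z/\bar z$. The map
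$$(u,v)\mapsto\big(\zeta/u,\ \zeta\bar\omega/(\omega v)\big)$$
permutes the solutions. It multiplies each term by $\chi(\bar\omega/\omega)=(\omega\bar\omega)^{(p-1)/2}=-1$. This proves (3).

*The second solution.* Identify $\mathbb F_{p^2}$ additively with the $p$-torsion of $\mathbb T^2$. Take $\eta\in\mathbb T^2$ of order two, independent $t_1,\dots,t_n$, and positive $c_1,\dots,c_n$. Put
$$f=\sum_jc_j1_{\{t_j,-t_j\}}+1_P+1_{\eta+Q},$$
and define $g$ in the same way with $\eta-Q$ in place of $\eta+Q$. The first sum is symmetric, so it cancels from $a_f-a_g$. What remains is a translate of the left side of (3), up to sign. Hence $a_f=a_g$.

*Inequivalence.* A motion $x\mapsto\pm x+t$ between the supports must have $t$ of finite order. The image of $t_1$ then forces $t=0$. This would require $Q=-Q$ or $P=-P$, and both are false.

*Collisions.* A sum $z=u+u'$ of points of $P$ is nonzero and determines $uu'=z/\bar z$. So neither $P$ nor $Q$ has collisions of its own.

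Writing $u=u'v^2$ with $v\in U$, we have $u\pm u'=u'v(v\pm\bar v)$. The norm of $u+u'$ is therefore the residue $(v+\bar v)^2$. For $u\neq u'$, the norm of $u-u'$ is the non-residue $-(v-\bar v)^2$. For $Q$ the two classes are exchanged. Hence
$$(P-P)\cap(Q-Q)=\{0\},\qquad(P+P)\cap(Q+Q)=\emptyset .$$
It follows that $P\cup(\eta+Q)$ has no collisions. Moreover, no two of its points, equal or not, sum to zero.

By independence, all collisions of $f$ therefore lie inside $\{\pm t_1,\dots,\pm t_n\}$. There, $2n(n-1)$ differences occur twice and the others occur once. So $K=4n(n-1)$. For generic $c_j$ we have $R=2n$.

**3) One coset.** Let $\Gamma\subset\mathbb T$ be the subgroup of order $k$. Take independent elements $t_0$ and $t_{\gamma,j}$, for $\gamma\in\Gamma$ and $1\le j\le k$. Let $S$ consist of all the points $t_{\gamma,j}$ and $\gamma-t_{\gamma,j}$, and put
$$f=1_S+1_{t_0+\Gamma},\qquad g=1_S+1_{-t_0+\Gamma}.$$
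Since $1_S*1_\Gamma=1_{-S}*1_\Gamma$, the two ACFs agree. Also $R=k^2+1\ge N/3$.

*Inequivalence.* A motion between the supports must send $t_0+\Gamma$ to $-t_0+\Gamma$, and hence $S$ to $S$. No translation does this. A reflection $x\mapsto t-x$ would have $t\in\Gamma$, and the image of $t_{\gamma,j}$ would force $t=\gamma$ for every $\gamma$. So $f$ is ambiguous.

*Collisions.* These occur only inside the coset, or among the $2k$ points that share an index $\gamma$. Hence
$$K=k(k-1)^2+4k^2(k-1)\le2N^{3/2}.$$

*The value of $E$.* This is the mean of $|\sum_{x\in A}\chi(x)|^6$ over the characters of the group generated by $A$. Condition on the restriction of $\chi$ to $\Gamma$. The $k^2$ variables
$$X_{\gamma,j}=\chi(t_{\gamma,j})+\chi(\gamma)\overline{\chi(t_{\gamma,j})}$$
are then independent, bounded and centered, with
$$\sum\mathbb E|X_{\gamma,j}|^2=2k^2,\qquad \sum\mathbb EX_{\gamma,j}^2=2k\sum_\gamma\chi(\gamma).$$
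If the restriction is nontrivial, the last sum vanishes, and so does the contribution of the coset. Expanding the sixth moment then gives $6(2k^2)^3+O(k^4)$. The trivial restriction has probability $1/k$ and gives $O(k^6)$. Therefore $E=(6+O(1/k))N^3$. ∎
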